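# Gaussians Tear in Negative Curvature: The Tear Locus and the Sharp Viscosity of Counterfactual Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Xie and Li (2026) propose that an intervention at a large distance $D$ tears the deterministic counterfactual map, and that noise of strength proportional to $D$ is needed to prevent this. In flat space distance has neither effect, because translating the target only translates the transport. We prove that both effects occur in negative curvature and that the linear law cannot be improved.

First, **the optimal transport map between two sufficiently distant heat kernels on hyperbolic space is discontinuous**. We locate the tear to leading order. For kernels of equal width, on their perpendicular bisector, the length of the displacement jumps from about $D$ to $o(D)$ at distance about $D/4$ from the midpoint.

Second, the tear survives entropic regularization. At every viscosity $\varepsilon\ge0$, some individual's counterfactual has spread at least $cD/(1+\varepsilon)-C$. Once $\varepsilon$ exceeds a constant, no individual's counterfactual has spread more than $C(1+D/\varepsilon)$. The **critical viscosity** therefore has order exactly $D$. The results hold for Gaussian-type laws on every simply connected manifold of pinched negative curvature.

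## 1. Introduction

A transport-based counterfactual model pairs each factual individual with an outcome under an intervention. In the framework of Wu, Xie and Li (2026), the intervention is a heat kernel centred at a remote point of a Riemannian manifold. The pairing is the optimal transport map, or a Schrödinger bridge with viscosity $\varepsilon$. They predict tearing beyond a critical distance, and they use a scaling argument to obtain the requirement $\varepsilon\gtrsim D$.

These predictions cannot hold in the generality claimed. In $\mathbb R^n$, translating the target changes the quadratic cost by a function of $x$ plus a function of $y$. The optimal and entropic couplings are therefore simply translated. Moreover, on any manifold, distinct optimal trajectories never meet at an intermediate time (Cordero-Erausquin, McCann and Schmuckenschläger, 2001; Villani, 2009, Chapter 8). This excludes the proposed collision at a time $0<t_c<1$.

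Trajectories may still split at time $0$ or merge at time $1$, so the underlying question remains: *can distance alone tear a transport, and how much noise repairs it?*

**The Mechanism: Travelling or Staying.** At large scales a negatively curved space resembles a tree. Most of the mass travels along the trunk joining the two centres. Individuals in the shallow part of a side branch join this traffic, and the target mass in that part is supplied from upstream. Deep in the branch, it is cheaper to match source and target locally. We show that the change between these two behaviours is a jump.

### 1.1 Summary of Contributions

1. **A Tearing Theorem for Gaussians.** For all large $D$, the optimal map between two Gaussian-type laws is discontinuous, and so is its inverse. We compute the position of the tear and the displacement on each side, for any ratio of widths (Theorem 6).
2. **A Lower Bound on Viscosity.** The tear has width at least $cD/(1+\varepsilon)-C$ for every $\varepsilon\ge0$ (Theorem 8). Keeping the width bounded requires $\varepsilon\gtrsim D$.
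3. **A Matching Upper Bound.** For $\varepsilon$ above a constant, the width is at most $C(1+D/\varepsilon)$, uniformly over all individuals (Theorem 9). No superlinear viscosity requirement is possible.
4. **An Uncertainty Relation.** Under a mild smoothness condition on the kernel, bounded width forces the mutual information between an individual and its counterfactual to be $O(D^{-2})$ (Corollary 10).

## 2. Related Work

**Discontinuous Optimal Maps.** Nonconvex supports can cause discontinuities even in flat space (Caffarelli, 1992; see McCann and Rakshit, 2026, for recent results). Between smooth positive densities on all of $\mathbb R^n$, the optimal map is a diffeomorphism (Cordero-Erausquin and Figalli, 2019).

The closest predecessor of our work is Loeper (2009). He showed that the condition of Ma, Trudinger and Wang (2005) is necessary for continuity for all smooth positive densities, and that negative curvature violates it; see also Figalli, Rifford and Villani (2011). His counterexamples use specially chosen densities, with a target close to two point masses. They do not decide whether a given pair of unimodal laws has a continuous map. We know of no earlier discontinuity result for two heat kernels. Dudarov and Mikulincer (2026) study a different obstruction, to Lipschitz transport between weighted Hessian manifolds.

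**Entropic Transport.** Entropic couplings on manifolds are computed by Micheli et al. (2026) and Aramayo-Carrasco, Mokrov and Korotin (2026). In flat space, Chewi and Pooladian (2023) bound their conditional covariances under log-concavity assumptions, and Conforti (2024) treats convexity that holds only at large scales. Theorem 9 is in the spirit of these results. Our comparisons of conditional laws use the cyclical invariance studied by Bernton, Ghosal and Nutz (2022).

**Tree-Like Geometry.** Approximating negatively curved spaces by trees is Gromov's idea, and we use the quantitative four-point inequality of Nica and Špakula (2016). Bertrand and Kloeckner (2012) study transport on Hadamard spaces and trees. The new ingredients here are an explicit pair of approximate Kantorovich potentials and a descent argument that compares them with the true potentials far into the tails.

## 3. Mathematical Preliminaries

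### 3.1 Geometry of the Latent Space

Let $\mathcal M$ be a complete, simply connected manifold of dimension $n\ge2$ with sectional curvature in $[-\kappa^2,-1]$. The main example is hyperbolic space $\mathbb H^n$. Unit balls have volume bounded below, and the volume of a ball grows at most exponentially with its radius.

Put $\mathsf c(x,y)=\frac12d(x,y)^2$. Since $\nabla_x\mathsf c=-\exp_x^{-1}y$ and $\exp_x^{-1}$ is $1$-Lipschitz,

$$|\mathsf c(x,y)+\mathsf c(x',y')-\mathsf c(x,y')-\mathsf c(x',y)|\le d(x,x')\,d(y,y').\tag{1}$$

Four points can be split into two pairs in three ways. Let $S_1,S_2,S_3$ be the corresponding sums of two distances, in any order. Nica and Špakula (2016) prove that $e^{S_1/2}\le e^{S_2/2}+e^{S_3/2}$ in every CAT$(-1)$ space. Hence the two largest sums differ by at most $2\log2<2$, and

$$|S_1-S_2|\le2\exp\Big(\frac{S_3-\min(S_1,S_2)}2\Big).\tag{2}$$

Fix the factual centre $p$ and the intervention target $q$. Write $D=d(p,q)$, $r_p=d(\cdot,p)$ and $r_q=d(\cdot,q)$. Define the $1$-Lipschitz coordinates

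$$a=\frac{D+r_p-r_q}2,\qquad b=D-a,\qquad s=\frac{r_p+r_q-D}2 .$$

They are nonnegative, with $r_p=a+s$ and $r_q=b+s$. In the tree picture, $a$ labels the branch and $s$ is the depth in it. For a pair $(x,y)$, unprimed coordinates refer to $x$, primed ones refer to $y$, and $d=d(x,y)$.

**Lemma 1 (Branches).**

(a) *For every pair, $|s-s'|\le d\le s+s'+|a-a'|+2$. If $|a-a'|>1$, then also $d\ge s+s'+|a-a'|-2$.*

(b) *Let $\gamma$ be a unit-speed ray from $o\in[p,q]$ that makes an angle at least $\pi/2$ with each nondegenerate segment $[o,p]$, $[o,q]$. Then $a(\gamma(t))=d(p,o)+O(1)$ and $s(\gamma(t))=t+O(1)$. Every point lies on such a ray.*

**Proof.** For the points $p,q,x,y$, the three sums minus $D$ are $d$ and $s+s'\pm(a'-a)$. The two largest differ by less than $2$. Together with the Lipschitz property of $s$, this gives (a).

For (b), triangle comparison gives $\cosh r_p(\gamma(t))\ge\cosh d(p,o)\cosh t$. Thus $r_p(\gamma(t))=d(p,o)+t+O(1)$, and likewise for $q$. Given $x\notin[p,q]$, take the ray through $x$ from its nearest point on $[p,q]$. For $x\in[p,q]$, take any orthogonal ray. ∎

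### 3.2 Gaussian-Type Laws

Call a continuous function $v$ on $\mathcal M$ or on $[0,\infty)$ *coarsely Lipschitz* if $|v(z)-v(z')|\le L(1+d(z,z'))$.

**Assumption 2 (Marginals).** *The factual law $\mu$ and the interventional law $\nu$ are probability measures with densities*

$$\rho_\mu=\exp\Big(-\frac{r_p^2}{2\sigma_0^2}+v_0\Big),\qquad \rho_\nu=\exp\Big(-\frac{r_q^2}{2\sigma_1^2}+v_1\Big),$$

*where $v_0,v_1$ are coarsely Lipschitz. We write $\lambda=\sigma_1/\sigma_0$.*

Constant $v_i$ give the Riemannian normal laws. Heat kernels on $\mathbb H^n$ also qualify. Indeed, Davies and Mandouvalos (1988) show that, uniformly in $t>0$ and $r\ge0$,

$$p_t(r)\asymp t^{-n/2}(1+r)(1+r+t)^{\frac{n-3}2}\exp\Big(-\frac{(n-1)^2t}4-\frac{r^2}{4t}-\frac{(n-1)r}2\Big).\tag{3}$$

So $\log p_t(r)+r^2/4t$ is coarsely Lipschitz, with $L$ depending only on $n$.

Throughout, positive constants $c,C$ and implied constants may depend on $n,\kappa,L,\sigma_0,\sigma_1$. They never depend on $D$ or $\varepsilon$.

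**Lemma 3 (Mass Comparison).** *There is a constant $C_0$ such that every coupling $\pi$ of $\mu$ and $\nu$ satisfies, for all $y$,*

$$\pi\big(B(p,r_q(y)/\lambda+C_0)\times B(y,1)\big)\ge\tfrac34\,\nu(B(y,1))\ge e^{-C(1+r_q(y))^2}.$$

*The same holds after exchanging $(\mu,p,\lambda)$ with $(\nu,q,1/\lambda)$.*

**Proof.** Normalization and the volume bounds give $|v_0(p)|+|v_1(q)|\le C$. With $r=r_q(y)$, it follows that

$$\nu(B(y,1))\ge e^{-r^2/2\sigma_1^2-C(1+r)},\qquad \mu(r_p\ge t)\le e^{-t^2/2\sigma_0^2+C(1+t)}.$$

For $t=r/\lambda+C_0$ and $C_0$ large, the second bound is at most a quarter of the first. ∎

### 3.3 Bridges and the Width of a Tear

For $\varepsilon=0$, let $\pi$ be the optimal coupling for $\mathsf c$. It is unique and is induced by a map $T$, which has an almost everywhere inverse. There are potentials with $\varphi(x)+\psi(y)\le\mathsf c(x,y)$, with equality on $\Gamma=\operatorname{supp}\pi$ (Villani, 2009, Chapters 5 and 10). We call $y$ a *partner* of $x$ if $(x,y)\in\Gamma$.

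For $\varepsilon>0$, put $\tau=2\varepsilon$ and consider a kernel

$$K(x,y)=\exp\big(-\mathsf c(x,y)/\tau+u(d(x,y))\big),$$

where $u$ is coarsely Lipschitz and $u(0)=0$. The function $u$ may depend on $\varepsilon$, but $L$ may not. Let $\pi$ be the coupling that minimizes $I(\pi)-\int\log K\,d\pi$, where $I(\pi)=\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$. The choice $u=0$ is entropic optimal transport. By (3), the endpoint law of the Brownian Schrödinger bridge on $\mathbb H^n$ is also included.

The minimizer has density

$$k(x,y)=f(x)g(y)K(x,y)$$

with respect to $\mu\otimes\nu$ (Léonard, 2014; Nutz, 2022). We may take $f$ and $g$ positive and continuous, with both marginal equations holding everywhere. To see this, note that for $x$ in a bounded set, $K(x,\cdot)$ is dominated by a multiple of $\sum_jK(x_j,\cdot)$. Here the $x_j$ are finitely many points surrounding that set, and they can be chosen from any dense set. Dominated convergence then applies to $1/f=\int Kg\,d\nu$, and similarly to $1/g$.

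In particular, the counterfactual law $\pi_x=k(x,\cdot)\,\nu$ of an individual $x$ depends continuously on $x$ in total variation. At positive viscosity, a tear appears as a counterfactual law that is split between distant places.

**Definition 4 (Tear Width).** *Set*

$$\Sigma_0=\sup\{d(y,y'):(x,y),(x,y')\in\Gamma\},\qquad \Sigma_\varepsilon=\sup_x\iint d(y,y')\,\pi_x(dy)\,\pi_x(dy')\quad(\varepsilon>0).$$

In flat space these quantities do not change when the target is translated.

## 4. Manifold Tearing: The Deterministic Map

We treat $\varepsilon=0$ together with very small viscosities. For $\tau=0$, put $G=\mathsf c-\varphi-\psi$. For $\tau>0$, put $\varphi=\tau\log f$ and $\psi=\tau\log g$, and let

$$G=-\tau\log k=\mathsf c-\tau u-\varphi-\psi .$$

Write $\Omega_A=B(p,AD)$ for $A\ge2$. In this section, constants may also depend on $A$ and on the parameter $\delta$ below. The next lemma is proved in Appendix A.

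**Lemma 5 (A Priori Bounds).** *Let $D$ be large and $0\le\tau\le1/D$.*

(a) *In $\Omega_A$, each of $\varphi,\psi$ changes by at most $CD$ between points at distance at most $1$. Also $G\ge-CD$ on $\Omega_A\times\Omega_A$.*

(b) *For each $y\in\Omega_A$ there is $x'$ with $r_p(x')\le r_q(y)/\lambda+C_0$ and $G(x',y)\le CD$. The symmetric statement also holds.*

(c) *Let $x\in\Omega_A$. If $\tau=0$, then $x$ has a partner, and every partner $y$ satisfies $d(x,y)\le CD$ and $G(x,y)\le D$. If $\tau>0$, these two inequalities hold with $\pi_x$-probability at least $1-2e^{-D}$.*

Define the critical depths and the travel length by

$$s_0(a)=\frac{b^2}{\lambda(\lambda a+b)},\qquad s_1(a)=\frac{\lambda^2a^2}{\lambda a+b},\qquad v(x)=D+(1-\lambda)(s-a).$$

**Theorem 6 (Tearing Between Gaussian-Type Laws).** *Let $\varepsilon=0$, $\delta\in(0,\frac12)$ and $A\ge2$. The following holds for all sufficiently large $D$.*

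(a) *If $(x,y)\in\Gamma$, $x\in\Omega_A$ and $a(x)\ge\delta D$, then one of two alternatives holds:*

$$\begin{aligned}
\textit{travelling:}\quad& s\le s_0(a)+CD^{3/4}\quad\text{and}\quad d(x,y)=v(x)+O(D^{7/8});\\
\textit{staying:}\quad& s\ge s_0(a)-CD^{3/4}\quad\text{and}\quad d(x,y)=|v(x)-2\lambda a|+O(D^{7/8}).
\end{aligned}$$

(b) *Consider any ray orthogonal to $[p,q]$ at a point at least $\delta D$ from both ends. It contains a point $x$ with $s=s_0(a)+O(D^{3/4})$ that has two partners at least $cD$ apart.*

*In particular $\Sigma_0\ge cD$, and neither $T$ nor its inverse agrees almost everywhere with a continuous map.*

**Proof.**

**Step 1: Approximate Potentials.** Put

$$\beta=s-a=r_q(x)-D,\qquad w=s'-b'=r_p(y)-D,\qquad h=D+\beta+w=s+s'+a'-a .$$

Define

$$\begin{aligned}
\Phi(x)&=D\beta+\tfrac12(1-\lambda)\beta^2-P(x), & P(x)&=2\lambda a\,(s-s_0(a))_+,\\
\Psi(y)&=\tfrac12D^2+Dw+\tfrac12(1-\lambda^{-1})w^2-Q(y), & Q(y)&=2\lambda^{-1}b'\,(s'-s_1(a'))_+ .
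\end{aligned}$$

On $\Omega_A$, these are $CD$-Lipschitz functions of the coordinates. Let $\widehat G=\mathsf c-\Phi-\Psi$. Expanding $h^2$ gives

$$\widehat G=\frac{d^2-h^2}2+\frac{(\lambda\beta+w)^2}{2\lambda}+P+Q.\tag{4}$$

The critical depths satisfy

$$\lambda a\,s_0+\lambda^{-1}b\,s_1=ab,\qquad \lambda(a+s_0)=b+s_1,\qquad \lambda s_0\le b.\tag{5}$$

When $a=a'$, we have $h=s+s'$ and

$$(\lambda\beta+w)^2-\big(\lambda r_p(x)-r_q(y)\big)^2=4(\lambda s-b)(s'-\lambda a).$$

Substitute this in (4) and use the first identity in (5). By the Lipschitz bounds, whenever $a-a'=O(1)$ we obtain

$$\widehat G=\frac{d^2-(s-s')^2}2+\frac{(\lambda r_p(x)-r_q(y))^2}{2\lambda}+2\lambda a\,(s_0-s)_++\frac{2b}\lambda(s_1-s')_++O(D),\tag{6}$$

where $s_0$ and $s_1$ are evaluated at $a$.

If $|a-a'|>1$, Lemma 1 gives $d\ge|h|-2$, so each term of (4) is at least $-CD$. If $|a-a'|\le1$, each term of (6) is at least $-CD$. Therefore

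$$\widehat G\ge-CD\quad\text{on }\Omega_A\times\Omega_A.\tag{7}$$

**Step 2: A Descent Move.** Let $\eta=D^{1/4}$. We claim that for every $x\in\Omega_A$ with $\lambda r_p(x)\ge\eta$, there is $y$ such that

$$m:=\lambda r_p(x)-r_q(y)\ge\eta/2,\qquad \widehat G(x,y)\le CD^{3/4}m.\tag{8}$$

We use two choices of $y$.

*The axis choice* is available when $\lambda(s-s_0)<\eta$. Take $y$ on the complete geodesic through $p$ and $q$, at signed position

$$w=-\operatorname{sgn}(\beta)\,(\lambda|\beta|-\eta)_+$$

from $q$, where positive values lie beyond $q$. By (5), $\lambda\beta-\eta\le b$, so $w\ge-b$. Hence $a'\ge a$, and Lemma 1 gives $d\le h+2$. Either $s'=0$ or $b'=0$, so $Q(y)=0$. From (4) and $r_q(y)=|w|$,

$$\widehat G(x,y)\le CD+P(x),\qquad m\ge\max\{\eta,\,2\lambda\min(a,s)\}.\tag{9}$$

*The branch choice* is available when $s>s_0$ and $t:=s_1+\lambda(s-s_0)-\eta\ge0$. Take $y=\gamma(t)$ on the ray through $x$ given by Lemma 1. Then $a'=a+O(1)$ and $d=|s-s'|+O(1)$. By (5) and (6),

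$$m=\eta+O(1),\qquad \widehat G(x,y)\le CD+Cb\,\big(\eta-\lambda(s-s_0)\big)_+.\tag{10}$$

Four cases prove the claim.

- If $s\le s_0$, use the axis choice. Here $P(x)=0$.
- If $\lambda(s-s_0)\ge\eta$, use the branch choice. The last term of (10) vanishes.
- If $0<\lambda(s-s_0)<\eta$ and $b\le D^{3/4}$, then $s_1\ge cD$, so the branch choice is available. It gives $\widehat G\le CD$.
- If $0<\lambda(s-s_0)<\eta$ and $b>D^{3/4}$, use the axis choice. Here $P(x)\le2a\eta$ and $s\ge s_0\ge cD^{1/2}$. When $a\le s$, (9) gives $P\le C\eta m$. When $a>s$, it gives $m\ge cD^{1/2}$, while $P\le2D^{5/4}$.

**Step 3: Comparison with the True Potentials.** This step applies for all $0\le\tau\le1/D$. We use Lemma 5 and (7) with $A$ enlarged by a constant factor where needed. Put $E=\varphi-\Phi$ and $F=\psi-\Psi$, so that

$$G(x,y)=\widehat G(x,y)-E(x)-F(y)+O(1).$$

Given $x$, choose $y$ by (8), and then choose $x'$ by Lemma 5(b). Lemma 5(a) gives

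$$E(x)+F(y)\le\widehat G(x,y)+CD.$$

The choice of $x'$ and (7) give $E(x')+F(y)\ge-CD$. Subtracting, we find for large $D$ that

$$E(x)\le E(x')+CD^{3/4}m,\qquad \lambda r_p(x')\le\lambda r_p(x)-m/2 .$$

Repeat from $x'$ until $\lambda r_p<\eta$. The successive values of $m$ sum to at most $CD$. At the last point, $E$ differs from $E(p)$ by at most $CD\eta$. Hence

$$E\le E(p)+CD^{7/4}\quad\text{on }\Omega_A .$$

Exchanging $(p,\lambda)$ with $(q,1/\lambda)$ exchanges $\Phi$ and $\Psi$ up to constants. So also $F\le F(q)+CD^{7/4}$. Finally, $\widehat G(p,q)=0$, which gives $E(p)+F(q)\le CD$. We conclude that

$$\widehat G\le G+CD^{7/4}\quad\text{on }\Omega_A\times\Omega_A.\tag{11}$$

**Step 4: The Two Alternatives.** Suppose that $x\in\Omega_A$, $a\ge\delta D$, $d(x,y)\le CD$ and $G(x,y)\le D$. By (11), $\widehat G(x,y)\le CD^{7/4}$.

If $|a-a'|>1$, every term of (4) is then $O(D^{7/4})$. Thus

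$$s\le s_0+CD^{3/4},\qquad w=-\lambda\beta+O(D^{7/8}),\qquad d=|h|+O(D^{7/8}).$$

It follows that $h=v(x)+O(D^{7/8})$. Moreover, $v(x)=s+\lambda a+(b-\lambda s)\ge-CD^{3/4}$ by (5). This is the travelling alternative.

If $|a-a'|\le1$, every term of (6) is $O(D^{7/4})$. Thus

$$s\ge s_0-CD^{3/4},\qquad s'=\lambda(a+s)-b+O(D^{7/8}),\qquad d=|s-s'|+O(D^{7/8}).$$

Since $s+b-\lambda(a+s)=v(x)-2\lambda a$, this is the staying alternative. Part (a) now follows from Lemma 5(c).

**Step 5: The Jump.** Apply (a) with $\delta/2$ and $A=2+1/\lambda$. Let $\gamma$ be the given ray, and let $\bar a=d(p,\gamma(0))$. Let $J$ be the closed interval of half-length $C'D^{3/4}$ centred at $s_0(\bar a)$, with $C'$ large.

Write $\bar v$ for the value of $v$ at the coordinates $(\bar a,s_0(\bar a))$. By (5), $\bar v\ge s_0(\bar a)+\lambda\bar a$. Therefore

$$\bar v-|\bar v-2\lambda\bar a|\ge2\min\{\lambda\bar a,\,s_0(\bar a)\}\ge cD.\tag{12}$$

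For points of $\gamma(J)$, every travelling length thus exceeds every staying length by at least $cD$.

The set of $t\in J$ for which $\gamma(t)$ has a travelling partner is closed, by (12) and because $\Gamma$ is closed and locally bounded. The same holds for staying partners. These two sets cover $J$. The first contains the left endpoint, and the second contains the right endpoint. Since $J$ is connected, they intersect, which proves (b).

If $T$ had a continuous version, $\Gamma$ would lie in its graph, contradicting (b). Exchanging $\mu$ and $\nu$ proves the statement for the inverse. ∎

**Remark 7 (Equal Widths).** For $\lambda=1$, the tear lies along the parabola $s=(D-a)^2/D$, to leading order. Individuals below it move a distance of about $D$, and those above it move about $|D-2a|$. This applies when $\mu$ is a heat kernel on $\mathbb H^n$ and $\nu$ is its image under an isometry. The corresponding Euclidean map is a translation.

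## 5. The Critical Viscosity

### 5.1 Linear Viscosity Is Necessary

**Theorem 8 (Persistence of the Tear).** *For all $D\ge0$ and $\varepsilon\ge0$,*

$$\Sigma_\varepsilon\ge\frac{cD}{1+\varepsilon}-C .$$

**Proof.** We may assume that $D$ is large. Theorem 6 covers $\varepsilon=0$.

**Step 1: Very Small Viscosity.** Let $0<\tau\le1/D$. Take $\gamma$ and $J$ as in Step 5 above, with $\bar a=D/2$. By Lemma 5(c) and Step 4, for each $x\in\gamma(J)$ one of the two alternatives holds with $\pi_x$-probability at least $1-2e^{-D}$.

Fix a threshold midway between the two lengths in (12). The probability that $d(x,y)$ exceeds it varies continuously along $\gamma(J)$, from nearly $1$ to nearly $0$. At a point where it equals $\frac12$, both alternatives have probability at least $\frac13$. By (12), $\Sigma_\varepsilon\ge cD$.

**Step 2: A Persistent Mode.** Now let $\tau\ge1/D$. Put $\ell=c_1D/(1+\tau)$, where $c_1$ is a small constant chosen in Step 3. We may assume that $\ell$ exceeds any constant depending on $c_1$.

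Fix a small $\theta\in(0,\frac12)$, depending only on $L$. By Markov's inequality, there are a constant $R_0$ and a point $x_0\in B(p,R_0)$ such that

$$\pi_{x_0}(B_0)\ge1-\theta,\qquad B_0=B(q,R_0).$$

Let $R=d(x_0,q)$. Follow a path on the sphere of radius $R$ about $q$, from $x_0$ to its antipode. Stop at the first point $x_1$ with $d(x_0,x_1)=2R-4\ell$.

Let $x$ lie on this stopped path, and let $y\in B(q,\ell)$. The sums $d(x,y)+R$ and $d(x_0,y)+R$ are at least $2R-\ell$. The third sum, $d(x,x_0)+d(y,q)$, is at most $2R-3\ell$. By (2),

$$|d(x,y)-d(x_0,y)|\le2e^{-\ell}.$$

Since $\tau\ge1/D$, we have $D/\tau\le(2\ell/c_1)^2$. For large $\ell$, it follows that

$$|\log K(x,y)-\log K(x_0,y)|\le1+3L .$$

The product form of $k$ and the choice of $\theta$ now give

$$\frac{\pi_x(B(q,\ell)\setminus B_0)}{\pi_x(B_0)}\le e^{2+6L}\frac{\theta}{1-\theta}\le\frac12\tag{13}$$

along the whole path.

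**Step 3: A Competing Mode.** Let $y_1\in[q,x_1]$ be at distance $4\ell$ from $q$. Then $d(x_1,y_1)=R-4\ell$, and the triangle inequality gives $d(x_0,y_1)\ge R$. Hence

$$\mathsf c(x_1,q)+\mathsf c(x_0,y_1)-\mathsf c(x_1,y_1)-\mathsf c(x_0,q)\ge4\ell R-8\ell^2 .$$

By Lemma 3, there is $x'$ with $d(x',x_0)\le C\ell$ and $\pi_{x'}(B(y_1,1))\ge e^{-C\ell^2}$.

In the last display, replace $x_0$ by $x'$, $q$ by any $z\in B_0$, and $y_1$ by any $y\in B(y_1,1)$. By (1), the left side changes by at most $C\ell^2+CD$. It therefore remains at least $3\ell D$ if $c_1$ is small and $\ell$ is large. Consequently,

$$k(x_1,z)\,k(x',y)\le k(x_1,y)\,k(x',z)\,e^{-3\ell D/\tau+C\ell}.$$

Integrate over $z\in B_0$ and $y\in B(y_1,1)$, and use $D/\tau\ge\ell/c_1$. For small $c_1$ this yields

$$\pi_{x_1}(B_0)\le e^{C\ell^2-3\ell^2/c_1}<\tfrac12 .$$

**Step 4: The Balance Point.** By continuity, some $x$ on the path has $\pi_x(B_0)=\frac12$. By (13), $\pi_x$ gives mass at least $\frac14$ to the complement of $B(q,\ell)$. Thus $\Sigma_\varepsilon\ge(\ell-R_0)/4$. ∎

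### 5.2 Linear Viscosity Is Sufficient

We use the Riemannian Prékopa–Leindler inequality of Cordero-Erausquin, McCann and Schmuckenschläger (2001), which applies because $\mathrm{Ric}\ge-(n-1)\kappa^2$. Suppose that nonnegative integrable functions $F_0,F_1,F$ satisfy

$$F(\bar y)\ge\cosh^{n-1}\!\big(\tfrac\kappa2d(y_0,y_1)\big)\sqrt{F_0(y_0)F_1(y_1)}$$

whenever $\bar y$ is the midpoint of $y_0$ and $y_1$. Then $\int F\ge(\int F_0\int F_1)^{1/2}$.

**Theorem 9 (Uniform Localization).** *There is a constant $\varepsilon_0$ such that, for all $D\ge0$ and $\varepsilon\ge\varepsilon_0$,*

$$\Sigma_\varepsilon\le C(1+D/\varepsilon).$$

*Consequently, $1+\Sigma_\varepsilon\asymp1+D/\varepsilon$ throughout this range.*

**Proof.**

**Step 1: A Conditional Tail Bound.** By (1),

$$k(x,y)\,k(x',y')\le k(x,y')\,k(x',y)\exp\Big(\frac{d(x,x')d(y,y')}\tau+2L\big(1+d(x,x')\big)\Big).$$

Choose a constant $R_1$ such that $B(p,R_1)\times B(q,R_1)$ has $\pi$-mass at least $\frac12$. Integrating $(x',y')$ over this set against $\mu\otimes\nu$ gives

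$$k(x,y)\le2\exp\Big(\frac{(r_p(x)+R_1)(r_q(y)+R_1)}\tau+C\big(1+r_p(x)\big)\Big).$$

Take $\varepsilon_0$ and a constant $C_1$ large. Then $k(x,y)\rho_\mu(x)\le e^{-r_p(x)^2/3\sigma_0^2}$ whenever $r_p(x)\ge r_q(y)/4+C_1$. If $Z$ has the conditional law $k(\cdot,y)\mu$, it follows that

$$\mathbb E\big[r_p(Z)\,\mathbf 1\{r_p(Z)\ge r_q(y)/4+C_1\}\big]\le C\quad\text{for every }y.\tag{14}$$

**Step 2: Convexity at Large Scales.** Fix $x$, and let $e^{-H}$ be the density of $\pi_x$ with respect to volume. Let $y_0,y_1$ be at distance $\ell\ge1$, with midpoint $\bar y$. Put

$$\Delta_z=\tfrac12\mathsf c(z,y_0)+\tfrac12\mathsf c(z,y_1)-\mathsf c(z,\bar y).$$

Nonpositive curvature gives $\Delta_z\ge\ell^2/8$, and (1) gives

$$\Delta_z\le\Delta_q+\tfrac12\ell\,d(z,q).\tag{15}$$

Let $Z$ have law $k(\cdot,\bar y)\mu$. The marginal equation gives $\mathbb E[k(Z,y_i)/k(Z,\bar y)]=1$. By Jensen's inequality,

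$$\log g(y_i)-\log g(\bar y)\le-\mathbb E\big[\log K(Z,y_i)-\log K(Z,\bar y)\big].$$

Since $u$ and $v_1$ are coarsely Lipschitz, we obtain

$$\tfrac12H(y_0)+\tfrac12H(y_1)-H(\bar y)\ge\frac{\Delta_q}{\sigma_1^2}+\frac{\Delta_x-\mathbb E\Delta_Z}\tau-C\ell.\tag{16}$$

We claim that

$$\mathbb E\Delta_Z\le2\Delta_q+C\ell(D+\ell).\tag{17}$$

Let $r=r_q(\bar y)$, and let $C_2$ be a large constant. If $r\le C_2(D+\ell)$, then (14) gives $\mathbb E\,d(Z,q)\le C(D+\ell)$, and (15) proves the claim.

Suppose instead that $r>C_2(D+\ell)$. By (14) and (15), it suffices to show $\Delta_z\le2\Delta_q+C$ when $r_p(z)<r/4+C_1$. Such a point satisfies $d(z,q)\le r/3$. Applying (2) to $z,q,y_i,\bar y$ gives

$$d(z,y_i)=r_q(y_i)+\zeta+O(e^{-r/2}),\qquad \zeta=d(z,\bar y)-r,\quad|\zeta|\le r/3 .$$

Hence $\Delta_z=\Delta_q+\zeta\omega+O(1)$, where $\omega=\frac12r_q(y_0)+\frac12r_q(y_1)-r\ge0$. Convexity of the square gives $\Delta_q\ge r\omega$, which proves (17).

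Combine (16), (17) and $\Delta_q\ge\ell^2/8$. For $\varepsilon_0$ large, we get

$$\tfrac12H(y_0)+\tfrac12H(y_1)-H(\bar y)\ge c\ell^2\qquad\text{whenever }\ell\ge\ell_1:=C(1+D/\tau).\tag{18}$$

**Step 3: Concentration.** Let $y^*$ maximize $W(y)=\pi_x(B(y,1))$. Take $y$ at distance $\ell\ge\ell_1+2$ from $y^*$, and let $\bar y$ be their midpoint. By convexity of the metric, midpoints of points in $B(y,1)$ and $B(y^*,1)$ lie in $B(\bar y,1)$. The Prékopa–Leindler inequality and (18) give

$$\sqrt{W(y)W(y^*)}\le e^{-c(\ell-2)^2+C\ell}\,W(\bar y)\le e^{-c(\ell-2)^2+C\ell}\,W(y^*).$$

After enlarging the constant in $\ell_1$, we have $W(y)\le e^{-c\ell^2}$. Volume grows at most exponentially, so $\int d(y,y^*)\,\pi_x(dy)\le C\ell_1$. This bound is uniform in $x$, and it proves the theorem. ∎

### 5.3 An Uncertainty Relation

The mutual information $I(\pi)$ measures how much a counterfactual reveals about the individual it came from.

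**Corollary 10 (Identity Versus Tearing).** *Suppose that $\varepsilon>0$, $|u'|\le L$ and $|u''(r)|\le L/(1+r)$. Then*

$$1+\Sigma_\varepsilon\ge cD\,\min\{1,\sqrt{I(\pi)}\}.$$

The hypothesis holds for entropic optimal transport. It also holds for the Brownian bridge on $\mathbb H^3$, where $u(r)=\log(r/\sinh r)$.

**Proof.** Put $\theta=1/\tau+1/D$. If $\theta$ exceeds a fixed small constant, then $D$ or $\tau$ is bounded, and the claim is trivial or follows from Theorem 8. Otherwise, by Theorem 8, it suffices to prove $I(\pi)\le C\theta^2$.

Let

$$\Lambda(x,y)=\log\frac{K(x,y)K(p,q)}{K(x,q)K(p,y)},\qquad \varrho=r_p(x)+r_q(y).$$

We check that $|\Lambda|\le C\theta(1+\varrho^2)$. The contribution of $\mathsf c$ is controlled by (1). If $\varrho\ge D/4$, the contribution of $u$ is at most $2L\varrho\le C\varrho^2/D$. If $\varrho<D/4$, then (2) gives $d(x,y)=D+\beta+w+O(e^{-D/2})$, with $\beta,w$ as in Section 4. The contribution of $u$ is then

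$$u(D+\beta+w)+u(D)-u(D+\beta)-u(D+w)+O(e^{-D/2})=O\big((1+\varrho^2)/D\big).$$

Let $\bar\Lambda=\Lambda-\int\Lambda\,d(\mu\otimes\nu)$. For small $\theta$, the Gaussian tails give $\log\int e^{2\bar\Lambda}\,d(\mu\otimes\nu)\le C\theta^2$. Comparing $\pi$ with the competitor $\mu\otimes\nu$, and then using the variational formula for relative entropy, we find

$$I(\pi)\le\int\bar\Lambda\,d\pi\le\tfrac12I(\pi)+C\theta^2 .$$

Hence $I(\pi)\le C\theta^2$. ∎

## 6. Discussion

### 6.1 The Role of Curvature

Wu, Xie and Li suggest that hyperbolic latent spaces tolerate larger deterministic interventions than flat ones. For continuity of the transport between Gaussians, the reverse holds. The Euclidean map is affine at every distance, while the hyperbolic map is eventually discontinuous. Their linear viscosity law nevertheless has the correct order in negative curvature, once tearing is measured by $\Sigma_\varepsilon$.

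### 6.2 Scope of the Results

The theorems concern the worst individual, and the tear lies in the tails. For equal widths, the locus in Theorem 6 is at distance at least $(\frac34-o(1))D$ from $p$. The factual mass that far out is $\exp(-(\frac9{32}+o(1))D^2/\sigma_0^2)$. Thus no guarantee of global continuity is possible, but we make no claim that typical individuals are affected.

Our factual law has full support, whereas Wu, Xie and Li take it to be compactly supported. Our reference process has no confining drift. The upper bound on $\Sigma_\varepsilon$ is proved only for $\varepsilon\ge\varepsilon_0$, which suffices to determine the order of the critical viscosity.

## 7. Conclusion and Future Work

In negative curvature, distance alone makes the optimal map between two Gaussians discontinuous. Noise reduces the width of the tear to order $1+D/\varepsilon$, so viscosity of order $D$ is necessary and sufficient to keep every counterfactual localized.

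We have not determined the smallest distance at which two heat kernels tear. It also remains open whether their optimal map has further discontinuities away from the locus found here.

## Appendix A. Proof of Lemma 5

Write $\mathsf c_\tau=\mathsf c-\tau u$, with $\mathsf c_0=\mathsf c$. For $\tau=0$, call a point $x'$ *good* if it has a partner within distance $CD$. For $\tau>0$, call it good if $\pi_{x'}(B(x',CD))\ge\frac12$. By Lemma 3, every unit ball centred in $\Omega_{A+1}$ contains a good point.

If $x'$ is good and $d(x,x')\le11$, then

$$\varphi(x)\le\varphi(x')+CD.\tag{19}$$

For $\tau=0$, this follows from $\varphi(x)-\varphi(x')\le\mathsf c(x,y')-\mathsf c(x',y')$, where $y'$ is the nearby partner of $x'$. For $\tau>0$, it follows from

$$1\ge\int_{B(x',CD)}k(x,y)\,\nu(dy)\ge\tfrac12\exp\Big(\frac{\varphi(x)-\varphi(x')-CD}\tau\Big).$$

**Proof of (c).** Fix $x\in\Omega_A$. Choose a $1$-net of bounded cardinality in the sphere of radius $10$ about $x$, and a good point $x_j$ within distance $1$ of each net point.

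If $d(x,y)$ exceeds a large constant, some $x_j$ satisfies $d(x_j,y)\le d(x,y)-8$. Then $\mathsf c_\tau(x_j,y)\le\mathsf c_\tau(x,y)-d(x,y)$. Together with (19), this gives

$$G(x,y)\ge G(x_j,y)+d(x,y)-CD.\tag{20}$$

Let $\tau=0$. For $(x,y)\in\Gamma$, we have $G(x,y)=0$ and $G(x_j,y)\ge0$, so $d(x,y)\le CD$. Thus $\Gamma$ is closed and locally bounded over its first coordinate. Its first projection is therefore closed. That projection is also dense, so every point has a partner.

Let $\tau>0$. For distant $y$, (20) gives

$$k(x,y)\le e^{-(d(x,y)-CD)/\tau}\sum_jk(x_j,y).$$

Integrating against $\nu$ yields $\pi_x(d(x,\cdot)>C'D)\le e^{-D}$ for large $C'$. Also $\pi_x(G(x,\cdot)>D)\le e^{-D/\tau}\le e^{-D}$. This proves (c).

**Proof of (a).** By (c), every point of $\Omega_A$ is good, after enlarging $C$. So (19) holds in both directions, which gives the bound for $\varphi$. The argument for $\psi$ is symmetric.

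For $\tau=0$, we already know that $G\ge0$. For $\tau>0$, apply the bounds on $\varphi$ and $\psi$ in $\Omega_{A+1}$ to get

$$1\ge\pi\big(B(x,1)\times B(y,1)\big)\ge e^{-(G(x,y)+CD)/\tau}\,e^{-CD^2}.$$

Since $\tau D^2\le D$, it follows that $G(x,y)\ge-CD$.

**Proof of (b).** By Lemma 3, the set $B(p,r_q(y)/\lambda+C_0)\times B(y,1)$ has $\pi$-mass at least $e^{-CD^2}$. It therefore contains a pair $(x',y')$ with $G(x',y')\le C\tau D^2\le CD$. For $\tau=0$, take a pair in $\Gamma$. By (a), replacing $y'$ with $y$ changes $G$ by at most $CD$. ∎

## References

- X. Aramayo-Carrasco, P. Mokrov and A. Korotin. Light entropic optimal transport on Riemannian manifolds. arXiv:2610.03085, 2026.
- E. Bernton, P. Ghosal and M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Math. J.* 171, 2022.
- J. Bertrand and B. Kloeckner. A geometric study of Wasserstein spaces: Hadamard spaces. *J. Topol. Anal.* 4, 2012.
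- L. A. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5, 1992.
- S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361, 2023.
- G. Conforti. Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges. *Probab. Theory Related Fields* 189, 2024.
- D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39, 2019.
- D. Cordero-Erausquin, R. J. McCann and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.* 146, 2001.
- E. B. Davies and N. Mandouvalos. Heat kernel bounds on hyperbolic space and Kleinian groups. *Proc. London Math. Soc.* 57, 1988.
- W. Dudarov and D. Mikulincer. Geometric obstructions to Lipschitz transport between weighted Hessian CD$(\kappa,\infty)$ manifolds. arXiv:2606.11085, 2026.
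- A. Figalli, L. Rifford and C. Villani. Necessary and sufficient conditions for continuity of optimal transport maps on Riemannian manifolds. *Tohoku Math. J.* 63, 2011.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
- G. Loeper. On the regularity of solutions of optimal transportation problems. *Acta Math.* 202, 2009.
- X.-N. Ma, N. S. Trudinger and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* 177, 2005.
- R. J. McCann and A. Rakshit. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950, 2026.
- A. Micheli, S. Sapora, A. Monod and S. Bhatt. Entropic Riemannian neural optimal transport. arXiv:2605.04255, 2026.
- B. Nica and J. Špakula. Strong hyperbolicity. *Groups Geom. Dyn.* 10, 2016.
- M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University, 2022.
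- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- R. Wu, H. Xie and Y. Li. The causal uncertainty principle: manifold tearing and the topological limits of counterfactual interventions. arXiv:2603.17385, 2026.
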